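\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\dB}{\mathbb{B}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1:} #2\par}

\title{Approachability with Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a repeated game with vector payoffs, Player~1 has to approach a set $A$, and his average payoff must lie in an open convex set $D$ at given audit dates $t_1<t_2<\cdots$. When $t_{k+1}/t_k\to\rho$, we show that his ability to do so depends on the dates only through $\rho$, and we determine exactly which sets can be the set of feasible rates $\rho$. In particular, rarer audits can be harder to pass. We also identify the schedules that are as demanding as an audit at every stage.
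\end{abstract}

\section{Introduction}

A set $A\subseteq\dR^n$ is approachable in a repeated game with vector payoffs if Player~1 can drive the average payoff to $A$ against every behavior of his opponent. The notion is due to \citet{blackwell}, and the approachable sets were characterized by \citet{hou} and \citet{spinat}. If the average payoff is examined at a single distant date, known in advance, one obtains weak approachability, which was analyzed by \citet{vieille}.

Several kinds of constraints have been added to this model. In \citet{mannor} and \citet{amani} the constraints have to hold in the limit. \citet{fournier} require that, with probability one, the average payoff lie in a set $D$ after \emph{every} stage. For $D$ open and convex, they prove that $A$ can be approached under this requirement exactly when $\overline A\cap\overline D$ is approachable and some action of Player~1 has all its payoffs in $D$. For games on graphs, sure guarantees are combined with probabilistic objectives in \citet{bruyere} and \citet{clemente}.

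The motivating examples of \citet{fournier} are a student on a fellowship and an investment firm. Such agents are typically not watched all the time. Their records are inspected at announced dates, and between inspections they may do as they please. This raises a question that, as far as we know, has not been studied: \emph{how does the possibility of approaching $A$ depend on the dates at which the constraint is checked?}

We keep $D$ open and convex, and impose the constraint only at audit dates $t_1<t_2<\cdots$. The average payoff moves by $O(1/t)$ at stage $t$, so the natural measure of the rarity of audits is the \emph{rate} $\rho=\lim t_{k+1}/t_k\in[1,\infty]$. One might expect a threshold above which Player~1 succeeds and below which he fails. Our main result shows that the answer is arithmetic instead. Success depends only on $\rho$. The set of rates at which Player~1 succeeds is closed, contains the positive integer powers of each of its elements, and is all of $[1,\infty]$ if it contains $1$. There are \emph{no other restrictions}: every such set occurs, in one fixed $4\times2$ game with one fixed linear constraint. For example, Player~1 may be able to cope with audits at the dates $2^k$, and with audits at the dates $3^k$, but not with audits at the dates $6^k$ or $1000^k$.

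We then determine for which schedules the condition of \citet{fournier}, that $\overline A\cap\overline D$ be approachable, remains necessary. For convex targets it is necessary under every schedule. It is necessary for all targets if and only if the schedule contains bursts of audits that are arbitrarily long and arbitrarily dense on a logarithmic scale. The bursts may be as far apart as one wishes, whereas no rate $\rho>1$ suffices.

Both results rest on a characterization that is valid for every schedule. It is phrased in terms of the stable bridges of \citet{krasovskii}; for the link between approachability and differential games see \citet{vieille} and \citet{soulaimani}.

Section~\ref{se:main} contains the model, the main result, and its proof. Section~\ref{se:thick} compares audits with permanent supervision, and Section~\ref{se:open} lists open problems.

\section{The Model and the Main Result}\label{se:main}

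The players have finite action sets $I$ and $J$. The payoff function $U:I\times J\to\dR^n$ is extended bilinearly to $\Delta(I)\times\Delta(J)$, and $F$ is the convex hull of its values. At stage $t$ the players simultaneously choose actions $i_t$ and $j_t$, which are then announced. We write
\[ S_t:=\sum_{s=1}^t U(i_s,j_s),\qquad g_t:=S_t/t. \]
Behavior strategies $\sigma$ and $\tau$ of the two players induce a probability $P_{\sigma,\tau}$ on plays. The strategy $\sigma$ \emph{approaches} $A$ if for every $\ep>0$ there is $t_\ep$ such that
\[ P_{\sigma,\tau}\bigl[d(g_t,A)<\ep\ \ \forall t\ge t_\ep\bigr]>1-\ep\qquad\text{for every }\tau. \]

Throughout, $A$ is nonempty, $D$ is open, convex, and meets $F$, and $\dB$ is the closed Euclidean unit ball. In the general arguments we rescale so that $F\subseteq\dB$. Since only $D\cap F$ matters, we also assume that $D\subseteq 2\dB$.

\begin{definition}
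A \emph{schedule} is an infinite set $T=\{t_1<t_2<\cdots\}$ of positive integers, called \emph{audits}. It has \emph{rate} $\rho\in[1,\infty]$ if $t_{k+1}/t_k\to\rho$. The pair $(A,D)$ is \emph{$T$-feasible} if there are a strategy $\sigma$ that approaches $A$ and a stage $t_*$ such that
\[ P_{\sigma,\tau}\bigl[g_u\in D\text{ for all }u\in T\text{ with }u\ge t_*\bigr]=1\qquad\text{for every }\tau. \]
\end{definition}

The grace period $t_*$ removes the effect of the first few stages. \citet{fournier} treat the case $T=\dN$ and $t_*=1$, for which they show that the following two conditions are jointly necessary and sufficient.
\begin{itemize}
\item[(C1)] $\overline A\cap\overline D$ is approachable.
\item[(C2)] Some action $i$ is \emph{safe}: $U(i,j)\in D$ for all $j\in J$.
\end{itemize}
Under (C2) the grace period is never needed (Theorem~\ref{th:char}), and (C2) holds in the game that we use to realize sets of rates.

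\begin{theorem}\label{th:main}
\begin{itemize}
\item[(a)] If two schedules have the same rate, then $(A,D)$ is feasible for both or for neither. Denote by $\Sigma(A,D)\subseteq[1,\infty]$ the set of feasible rates.
\item[(b)] The set $\Sigma=\Sigma(A,D)$ has the following properties.
\begin{itemize}
\item[(S1)] $\Sigma$ is closed in $[1,\infty]$.
\item[(S2)] If $\rho\in\Sigma$, then $\rho^m\in\Sigma$ for every integer $m\ge1$.
\item[(S3)] If $1\in\Sigma$, then $\Sigma=[1,\infty]$.
\end{itemize}
\item[(c)] For the game and the set $D$ of Example~\ref{ex:game} below, every set that satisfies (S1)--(S3) equals $\Sigma(A,D)$ for some compact set $A$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{co:order}
Let $1<\rho,\rho'<\infty$. Feasibility at rate $\rho$ implies feasibility at rate $\rho'$, for all games and all pairs $(A,D)$, if and only if $\rho'$ is an integer power of $\rho$. Otherwise there is a counterexample in which $A$ is a finite union of full-dimensional boxes.
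\end{corollary}

\begin{example}\label{ex:game}
Consider the following game, whose payoffs we leave unnormalized:
\[
\begin{array}{c|c|c|}
 & L & R\\ \hline
0 & (0,0,0,0) & (0,0,0,1)\\ \hline
1 & (1,0,0,0) & (1,0,0,1)\\ \hline
2 & (0,1,0,0) & (0,1,0,1)\\ \hline
3 & (0,0,1,0) & (0,0,1,1)\\ \hline
\end{array}
\qquad D:=\{x\colon x_2>\tfrac29,\ \|x\|<2\}.
\]
The average payoff lists the frequencies of the actions $1$, $2$, $3$, and $R$. An audit checks that the frequency of action~$2$ exceeds $\frac29$, so action~$2$ is safe.

Here is an informal account of how a rate can be singled out. Let $f$ be nondecreasing, with $f(2b)=2f(b)$ and $f(b)\le\frac29b$, where for $b>0$ equality holds only at the integer powers of~$2$. We will design a target which demands that, whenever the average payoff is in $\overline D$, the frequency of action~$1$ equal $f$ of the frequency of $R$. If the audits are at the dates $2^k$, Player~1 complies by keeping the count of action~$1$ close to $f$ of the count of $R$. Now let the rate be $\rho$, and let Player~2 play $R$ until an audit $u$ and $L$ until the next audit. The count of action~$1$ has to be about $\frac29u$ at the first audit and about $\rho uf(1/\rho)$ at the second. A count cannot decrease, so $\rho$ has to be a power of~$2$.
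\end{example}

The proof of Theorem~\ref{th:main} has three parts. Sections~\ref{ss:bridge} and~\ref{ss:strategy} characterize feasibility for a fixed schedule. Section~\ref{ss:rate} deduces (a) and~(b), and Section~\ref{ss:realize} proves~(c).

\subsection{Bridges and Feasibility for a Fixed Schedule}\label{ss:bridge}

An audit must be passed even when Player~2 happens to guess every action of Player~1. It therefore restricts the play at earlier stages too. To express this restriction, define
\[ \varphi(\lambda):=\sup_{x\in D}\ip\lambda x,\qquad w(\lambda):=\min_{i\in I}\max_{j\in J}\ip{\lambda}{U(i,j)}, \]
\[ \Psi_u(t,x):=\max_{\|\lambda\|=1}\bigl\{\ip\lambda x+(u-t)w(\lambda)-u\varphi(\lambda)\bigr\}. \]
This is the formula of \citet{hopf} for the game in which Player~2 moves second. The function $\Psi$ is sublinear in $(u,t,x)$. It is $1$-Lipschitz in $x$ and in $t$, and $3$-Lipschitz in $u$. The function $\psi(x):=\Psi_1(1,x)$ is negative on $D$ and equals $d(x,D)$ outside $D$, and $\Psi_t(t,x)=t\psi(x/t)$ for $t>0$.

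A history is \emph{consistent} with $\sigma$ if each action of Player~1 along it has positive probability under $\sigma$.

\begin{lemma}\label{le:nec}
Suppose that $P_{\sigma,\tau}[g_u\in D]=1$ for every $\tau$. Then $\Psi_u(t,S_t)<0$ for every history of length $t\le u$ that is consistent with $\sigma$. In particular:
\begin{itemize}
\item[(C2$'$)] $w(\lambda)<\varphi(\lambda)$ for every unit vector $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Taking $\tau$ completely mixed, we see that $g_u\in D$ for every consistent history of length $u$. Fix a unit vector $\lambda$. Extend the given history to length $u$ by choosing at each stage an action $i$ in the support of $\sigma$ and an action $j$ that maximizes $\ip\lambda{U(i,j)}$. Then
\[ \ip\lambda{S_t}+(u-t)w(\lambda)\le\ip\lambda{S_u}<u\varphi(\lambda). \]
The case $t=0$ is (C2$'$).
\end{proof}

Condition (C2$'$) says that every open half-space containing $D$ has a safe action. It is weaker than (C2), because the action may depend on the half-space. When it holds, $\kappa:=\min_{\|\lambda\|=1}(\varphi(\lambda)-w(\lambda))$ lies in $(0,3]$, and
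\begin{equation}\label{eq:mono}
\Psi_{u'}(t,x)\le\Psi_u(t,x)-\kappa(u'-u)\qquad\text{for }u'\ge u.
\end{equation}

\begin{definition}
A family $W=(W_t)$ of nonempty sets $W_t\subseteq tF$, indexed by an interval of nonnegative reals, is \emph{stable} if for all $t<t'$, $x\in W_t$, and $q\in\Delta(J)$ there is $p\in\Delta(I)$ with
\begin{equation}\label{eq:stable}
x+(t'-t)U(p,q)\in W_{t'}.
\end{equation}
A \emph{bridge} is a stable family indexed by $[0,\infty)$.
\end{definition}

Since $U(\cdot,q)$ is affine, stability for $(t,t')$ and for $(t',t'')$ implies stability for $(t,t'')$. A union of bridges is a bridge. So is the rescaling $cW$ of a bridge, defined for $c>0$ by $(cW)_t:=cW_{t/c}$. We measure the errors of a stable family by
\[ e_A(W,t):=\sup_{x\in W_t}d(x/t,A),\qquad e_D(W,u):=\sup_{t\le u,\ x\in W_t}\frac{\Psi_u(t,x)}{u}. \]
Note that $e_A(cW,ct)=e_A(W,t)$ and $e_D(cW,cu)=e_D(W,u)$. A bridge is \emph{adapted} to an unbounded set $T\subseteq(0,\infty)$ if
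\[ \lim_{t\to\infty}e_A(W,t)=0\qquad\text{and}\qquad\limsup_{u\in T,\ u\to\infty}e_D(W,u)\le0. \]

\begin{theorem}\label{th:char}
For every schedule $T$, the pair $(A,D)$ is $T$-feasible if and only if (C2$'$) holds and some bridge is adapted to $T$. If in addition (C2) holds, one can take $t_*=1$.
\end{theorem}

\begin{proof}[Proof of necessity]
Let $\sigma$ witness feasibility. Lemma~\ref{le:nec} gives (C2$'$).

\step{1}{Definition of $W$.}
Applying the definition of approachability with $\ep=2^{-k}$, $k\ge2$, we obtain numbers $\ep_t\to0$ such that the event $E:=\{d(g_t,A)>\ep_t\text{ for some }t\ge1\}$ has probability at most $\frac12$ for every $\tau$. For a consistent history $h$, let $\pi(h)$ be the supremum, over the continuation strategies of Player~2, of the probability of $E$ given $h$. Then $\pi(\emptyset)\le\frac12$. Since Player~2 may play $q$ and then continue almost optimally,
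\begin{equation}\label{eq:super}
\sum_{i,j}\sigma(h)(i)\,q(j)\,\pi(h,i,j)\le\pi(h)\qquad\text{for every }q\in\Delta(J).
\end{equation}
Let $Z(h)\in\dR^{n+1}$ consist of the length $|h|$ and the total payoff of $h$. Put $a(t):=\frac1{10}(1+t)^{-3/2}$ and
\[ \Pi(t,x,h):=a(t)\,\|(t,x)-Z(h)\|^2+2\int_t^\infty a(s)\,ds+\pi(h). \]
Let $W_t$ be the set of $x\in tF$ for which $\Pi(t,x,h)<1$ for some consistent $h$. We have $\Pi(0,0,\emptyset)\le\frac25+\frac12$, so $0\in W_0$.

\step{2}{$W$ is a bridge.}
It suffices to verify \eqref{eq:stable} when $\delta:=t'-t\le1$; nonemptiness then follows from $0\in W_0$. Let $h$ witness $x\in W_t$, and set $p:=\sigma(h)$ and $x':=x+\delta U(p,q)$. Define a random consistent history $h'$, which equals $(h,i,j)$ with probability $\delta p(i)q(j)$ and equals $h$ with probability $1-\delta$. The vector $Z(h')-Z(h)$ has mean $(t',x')-(t,x)$ and second moment at most $2\delta$. Hence
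\[ \mathbf E\,\|(t',x')-Z(h')\|^2\le\|(t,x)-Z(h)\|^2+2\delta. \]
Since $a$ is decreasing, this and \eqref{eq:super} give $\mathbf E\,\Pi(t',x',h')\le\Pi(t,x,h)<1$. Some realization of $h'$ therefore witnesses $x'\in W_{t'}$.

\step{3}{$W$ is adapted to $T$.}
If $h$ witnesses $x\in W_t$, then $\|(t,x)-Z(h)\|\le\sqrt{10}\,(1+t)^{3/4}$. Consider the prefix of $h$ of length $s:=\min\{|h|,\lfloor t\rfloor\}$. Both $t-s$ and $\|x-S_s\|$ are $O((1+t)^{3/4})$. Since $\pi(h)<1$, we have $d(g_s,A)\le\ep_s$ when $s\ge1$, and so $e_A(W,t)\to0$. For every audit $u\ge\max\{t,t_*\}$, Lemma~\ref{le:nec} gives $\Psi_u(s,S_s)<0$. Therefore $e_D(W,u)\le O(u^{-1/4})$ along $T$.
\end{proof}

\subsection{A Strategy that Follows a Bridge}\label{ss:strategy}

We turn to sufficiency. A bridge can be followed only approximately and only with high probability, whereas audits must be passed exactly and surely. As in \citet{fournier}, we combine an approaching strategy with a safe one. We first construct the pure strategies that replace their safe action.

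\begin{lemma}\label{le:pure}
Assume (C2$'$).
\begin{itemize}
\item[(a)] For every sufficiently large $u$, after every history of length $t\le u$ with $\Psi_u(t,S_t)\le-u^{2/3}$, Player~1 has a pure continuation that guarantees $\Psi_u(u,S_u)\le-\sqrt u$.
\item[(b)] There are $0<\gamma\le\min\{\kappa,1\}$, $K\ge0$, and a pure strategy $\sigma^0$ that guarantees $\Psi_m(m,S_m)\le K-3\gamma m$ for all $m\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $C$ be a compact convex set whose support function is at least $w$. Blackwell's argument gives a pure strategy with
\begin{equation}\label{eq:blackwell}
d(S_m,mC)\le4\sqrt m\qquad\text{for all }m.
\end{equation}
Indeed, $C$ meets $F$, since otherwise a separating vector would contradict the assumption on $C$. Let $y\in C$ be the point nearest to $g_m$ (any point of $C\cap F$ if $m=0$), and let $\nu:=S_m-my$. Then $d(y,F)\le2$ and $\ip\nu y\ge w(\nu)$. An action $i$ that attains $w(\nu)$ satisfies $\|\nu+U(i,j)-y\|^2\le\|\nu\|^2+16$ for every $j$, and \eqref{eq:blackwell} follows by induction.

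Fix a ball $z+d_0\dB\subseteq D$ with $d_0>0$. For $\alpha\in(0,1)$ let $D_\alpha:=(1-\alpha)\overline D+\alpha z$. On unit vectors, the support function of $D_\alpha$ lies between $\varphi-4\alpha$ and $\varphi-\alpha d_0$.

(a) We may assume that $t<u$. Take $\alpha:=5/(d_0\sqrt u)$. For large $u$ we have $4\alpha u\le u^{2/3}$, so the support function of $C:=(uD_\alpha-S_t)/(u-t)$ is at least $w$. Applying \eqref{eq:blackwell} to the remaining $u-t$ stages gives $d(S_u,uD_\alpha)\le4\sqrt u$. Hence $\Psi_u(u,S_u)\le4\sqrt u-\alpha d_0u=-\sqrt u$.

(b) Take $\alpha:=\kappa/4$, $C:=D_\alpha$, and $\gamma:=\alpha d_0/4\le\kappa/8$. Then $\Psi_m(m,S_m)\le4\sqrt m-4\gamma m\le4/\gamma-3\gamma m$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{th:char}]
Let $W$ be adapted to $T$.

\step{1}{A virtual play that tracks $W$.}
We use the control with a guide of \citet{krasovskii}; compare \citet{bernstein}. Set $X_0=x_0=0$. Given $X_t$ and $x_t\in W_t$, let $p_{t+1}$ and $q$ be optimal mixed actions in the scalar game $\ip{X_t-x_t}{U(\cdot,\cdot)}$, in which Player~1 minimizes. Choose $p$ such that $x_{t+1}:=x_t+U(p,q)\in W_{t+1}$, and set $X_{t+1}:=X_t+U(p_{t+1},j_{t+1})$. By optimality,
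\[ \ip{X_t-x_t}{U(p_{t+1},j_{t+1})-U(p,q)}\le0, \]
so $\|X_t-x_t\|^2\le4t$ for all $t$. Hence there is a nonincreasing sequence $\ep_t\to0$ such that, for all actions of Player~2,
\begin{equation}\label{eq:plan}
d(X_t/t,A)\le\ep_t,\qquad \Psi_u(t,X_t)\le\ep_uu\quad\text{for }t\le u\in T.
\end{equation}

\step{2}{Definition of the strategy $\sigma^*$.}
Let $\theta:=\gamma/8$. Choose $t_*$ so large that $\ep_{t_*}\le\gamma^2/16$, $\gamma t_*\ge K$, $\sqrt{t_*}>K$, and, for every $u\ge t_*$, Lemma~\ref{le:pure}(a) applies and $\frac\gamma4u^{3/4}\ge2u^{2/3}+2$.

In the first $t_*$ stages $\sigma^*$ follows $\sigma^0$. It then alternates between \emph{attempts} and \emph{recoveries}. Each attempt starts after a stage $r\ge t_*$ at which
\begin{equation}\label{eq:start}
\Psi_r(r,S_r)\le-2\gamma r.
\end{equation}
For the first attempt $r=t_*$, and \eqref{eq:start} holds by Lemma~\ref{le:pure}(b).

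During an attempt, Player~1 simulates a fresh copy of $\sigma^0$ against $j_{r+1},j_{r+2},\dots$. Let $i^0_t$ be the action that this copy recommends at stage $t$. Define
\[ \eta_r:=1,\qquad\eta_{t+1}:=\max\Bigl\{\eta_t\bigl(\tfrac t{t+1}\bigr)^\theta,\ \sqrt{\ep_{t+1}}\Bigr\}. \]
Then $\eta_t$ is nonincreasing, $t^\theta\eta_t$ is nondecreasing, $\eta_t\ge\max\{\sqrt{\ep_t},t^{-1/4}\}$, and $\eta_t\to0$. At stage $t>r$ Player~1 plays the mixed action $p^*_t:=(1-\eta_t)p_t+\eta_ti^0_t$. Let
\[ V_t:=S_r+\sum_{s=r+1}^tU(p^*_s,j_s). \]
The attempt ends with an \emph{alarm} at the first stage $t$, if any, at which $\|S_t-V_t\|>t^{2/3}$.

After an alarm at stage $t$, let $u$ be the first audit with $u\ge t$. In the recovery, Player~1 uses Lemma~\ref{le:pure}(a) until stage $u$, and then a fresh copy of $\sigma^0$ for $2u$ stages. The next attempt starts with $r=3u$.

\step{3}{The strategy is well defined and passes every audit $u\ge t_*$.}
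Consider an attempt that satisfies \eqref{eq:start}, a stage $t\ge r$ that is not later than its alarm, and an audit $u\ge t$. Let $Y_t:=S_r+\sum_{s=r+1}^tU(i^0_s,j_s)$. By sublinearity,
\[ \Psi_t(t,Y_t)\le-2\gamma r+K-3\gamma(t-r)\le-\gamma t, \]
so $\Psi_u(t,Y_t)\le-\gamma u$ by \eqref{eq:mono}. Summation by parts gives
\[ V_t-(1-\eta_t)X_t-\eta_tY_t=\sum_{s=r}^{t-1}(\eta_s-\eta_{s+1})(Y_s-X_s). \]
Here $\|Y_s-X_s\|\le2s$, $\ 0\le\eta_s-\eta_{s+1}\le\theta\eta_s/s$, and $\eta_s\le\eta_t(t/s)^\theta$. Therefore
\begin{equation}\label{eq:abel}
\|V_t-(1-\eta_t)X_t-\eta_tY_t\|\le\frac{2\theta}{1-\theta}\,\eta_tt\le\frac\gamma2\eta_tt.
\end{equation}
We also have $\|S_t-V_t\|\le u^{2/3}+2$ and $\ep_u\le\sqrt{\ep_u}\,\eta_t\le\frac\gamma4\eta_t$. By \eqref{eq:plan}, \eqref{eq:abel}, and the convexity of $\Psi$,
\[ \Psi_u(t,S_t)\le\ep_uu-\gamma\eta_tu+\tfrac\gamma2\eta_tu+u^{2/3}+2\le-\tfrac\gamma4u^{3/4}+u^{2/3}+2\le-u^{2/3}. \]
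Taking $t=u$ shows that every audit during the attempt is passed. Taking $t$ to be the stage of the alarm shows that Lemma~\ref{le:pure}(a) is applicable. In the recovery we then have, for $0\le m\le2u$,
\[ \Psi_{u+m}(u+m,S_{u+m})\le-\sqrt u+K-3\gamma m<-3\gamma m. \]
So every audit during the recovery is passed, and \eqref{eq:start} holds at $r=3u$.

\step{4}{The strategy approaches $A$.}
For every $\tau$, the process $N_t:=\sum_{s\le t}\bigl(U(i_s,j_s)-U(\sigma^*(h_{s-1}),j_s)\bigr)$, where $h_{s-1}$ is the history before stage $s$, is a martingale with increments of norm at most~$2$. During an attempt, $S_t-V_t=N_t-N_r$. Thus an alarm at stage $t$ implies $\max_{s\le t}\|N_s\|>t^{2/3}/2$. By the Azuma--Hoeffding inequality, applied to each coordinate and each $s$, this has probability at most $2nt\exp(-t^{1/3}/(32n))$, which is summable.

Given $\ep>0$, we can therefore choose an audit $u_0\ge t_*$ such that, for every $\tau$, with probability greater than $1-\ep$ no alarm occurs after stage $u_0$. On this event some attempt with $r\le3u_0$ lasts forever. During that attempt, \eqref{eq:plan} and \eqref{eq:abel} give
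\[ d(g_t,A)\le\ep_t+3\eta_t+t^{-1/3}. \]
The right-hand side tends to $0$ uniformly over the finitely many possible values of $r$.

Finally, under (C2) we can let $\sigma^0$ repeat a safe action, with $K=0$ and $\gamma$ small. The audits before stage $t_*$ are then passed as well.
\end{proof}

\subsection{Schedules that Have a Rate}\label{ss:rate}

If (C2$'$) fails, then no schedule is feasible and parts (a) and (b) of Theorem~\ref{th:main} are trivial. In this subsection we assume (C2$'$).

Associate with each rate a closed subgroup of the multiplicative group $(0,\infty)$:
\[ G_1:=(0,\infty),\qquad G_\rho:=\{\rho^m\colon m\in\mathbb Z\}\ \text{ for }1<\rho<\infty,\qquad G_\infty:=\{1\}. \]
A bridge $W$ is \emph{exact} for a set $\Gamma\subseteq(0,\infty)$ if $e_A(W,t)=0$ for every $t>0$ and $e_D(W,u)\le0$ for every $u\in\Gamma$.

\begin{lemma}\label{le:limit}
Let $W^k$ be bridges with $e_A(W^k,t)\to0$ for every $t>0$. Suppose that for every $u\in\Gamma$ there are $u_k\to u$ with $\limsup_ke_D(W^k,u_k)\le0$. Then some bridge is exact for $\Gamma$.

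In particular, this conclusion holds if $(A,D)$ is $T$-feasible and there are $c_k\to\infty$ such that $d(u,T/c_k)\to0$ for every $u\in\Gamma$.
\end{lemma}

\begin{proof}
Let $W_t$ be the set of accumulation points of sequences $x_k\in W^k_t$. By the compactness of $tF$ and $\Delta(I)$, the family $W$ is a bridge. By continuity, $W_t\subseteq t\overline A$, and $\Psi_u(t,x)\le0$ whenever $u\in\Gamma$, $t<u$, and $x\in W_t$.

To include the case $t=u$, apply the same construction to the bridges $(1+\frac1k)W$. Their points at times $t\le u$ satisfy $\Psi_{(1+1/k)u}(t,x)\le0$, so the resulting bridge is exact.

For the last assertion, take a bridge adapted to $T$ and rescale it by $1/c_k$.
\end{proof}

In the opposite direction, we build adapted bridges by gluing. The result resembles an asymptotic pseudotrajectory in the sense of \citet{benaim}, with sets in place of points. Let $B\subseteq\overline A\cap\overline D$ be nonempty and let $R>1$. An \emph{$(R,\ep)$-loop at $B$} is a stable family $(W_t)_{1\le t\le R}$ such that
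\[ B\subseteq W_1+\ep\dB,\qquad W_R/R\subseteq B+\ep\dB,\qquad\sup_{1\le t\le R}e_A(W,t)\le\ep,\qquad e_D(W,R)\le\ep. \]

\begin{lemma}\label{le:glue}
Suppose that for every $k$ there is an $(R_k,\ep_k)$-loop at $B$, where $\ep_k\to0$ and $\inf_kR_k>1$. If $t_1<t_2<\cdots$ are positive reals with $t_{k+1}/(t_kR_k)\to1$, then some bridge is adapted to $\{t_1,t_2,\dots\}$.
\end{lemma}

\begin{proof}
\step{1}{Adjusting the length of a loop.}
Let $W$ be an $(R,\ep)$-loop, let $R'>1$, and suppose that $\alpha:=|R'/R-1|\le\frac12$. We claim that there is an $(R',2\ep+6\alpha)$-loop at $B$.

If $R'\le R$, restrict $W$ to $[1,R']$. By stability, each point of $W_{R'}/R'$ is within $2\alpha$ of a point of $W_R/R$. Moreover, on $W$ we have $\Psi_{R'}\le\Psi_R+3\alpha R\le(2\ep+6\alpha)R'$.

If $R'>R$, extend $W$ by $W_t:=W_R+(t-R)F$ for $t\in(R,R']$. For such $t$ we have $W_t/t\subseteq B+(\ep+2\alpha)\dB$. Since $B\subseteq\overline A\cap\overline D$, every $x\in W_t$ satisfies $d(x/t,A)\le\ep+2\alpha$ and, by \eqref{eq:mono}, $\Psi_{R'}(t,x)\le t\psi(x/t)\le(\ep+2\alpha)R'$. For $t\le R$ use $\Psi_{R'}\le\Psi_R$.

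\step{2}{Concatenation.}
By Step~1, after discarding finitely many dates we may assume that $R_k=t_{k+1}/t_k$. Let $W^k$ be the loops, and set
\[ \delta_1:=2t_1,\qquad\delta_{k+1}:=\delta_k+(\ep_k+\ep_{k+1})t_{k+1}. \]
Since $\inf_kt_{k+1}/t_k>1$, we have $\delta_k/t_k\to0$. Define $W_t:=tF$ for $t\le t_1$, and
\[ W_t:=\bigl(t_kW^k_{t/t_k}+\delta_k\dB\bigr)\cap tF\qquad\text{for }t_k<t\le t_{k+1}. \]
The two inclusions in the definition of a loop give $W_{t_k}\subseteq t_kW^k_1+\delta_k\dB$. So \eqref{eq:stable} holds on each interval $[t_k,t_{k+1}]$, and $W$ is a bridge.

Let $t_k<t\le t_{k+1}$. Then $e_A(W,t)\le\ep_k+\delta_k/t_k$. For $x\in W_t$ and $l>k$, \eqref{eq:mono} gives
\[ \Psi_{t_l}(t,x)\le\Psi_{t_{k+1}}(t,x)\le\ep_kt_{k+1}+\delta_k\le\delta_l. \]
For $t\le t_1$, the quantity $\Psi_{t_l}(t,x)\le\Psi_{t_1}(t,x)$ is bounded above independently of $l$. Hence $W$ is adapted.
\end{proof}

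\begin{lemma}\label{le:finite}
Let $T$ have rate $\rho<\infty$. Then $(A,D)$ is $T$-feasible if and only if some bridge is exact for $G_\rho$.
\end{lemma}

\begin{proof}
Necessity follows from Lemma~\ref{le:limit} with $c_k=t_k$. Conversely, let $W$ be exact for $G_\rho$. If $\rho=1$, then $W$ is adapted to every schedule. If $\rho>1$, replace $W$ by $\bigcup_{c\in G_\rho}cW$, which is still exact and satisfies $W_\rho=\rho W_1$. Its restriction to $[1,\rho]$ is a $(\rho,0)$-loop at $W_1\subseteq\overline A\cap\overline D$, so Lemma~\ref{le:glue} gives a bridge adapted to $T$. In both cases Theorem~\ref{th:char} applies.
\end{proof}

\begin{lemma}\label{le:infinite}
If $(A,D)$ is $T$-feasible for some schedule $T$, then it is $T'$-feasible for every schedule $T'$ of rate $\infty$.
\end{lemma}

\begin{proof}
Let $W$ be adapted to $T$. The nonempty compact subsets of $F$ form a compact space in the Hausdorff metric. So there are audits $u_m\in T$, with $R_m:=u_{m+1}/u_m\ge2$, such that $\overline{W_{u_m}}/u_m$ converges to a set $B$. Since $W$ is adapted, $B\subseteq\overline A\cap\overline D$, and the restriction of $u_m^{-1}W$ to $[1,R_m]$ is an $(R_m,\ep_m)$-loop at $B$ with $\ep_m\to0$.

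Write $T'=\{t'_1<t'_2<\cdots\}$ and $L_k:=\ln(t'_{k+1}/t'_k)$, so that $L_k\to\infty$. Choose $m(k)\to\infty$ so slowly that $\Lambda_k:=\ln R_{m(k)}$ satisfies $\Lambda_k^2/L_k\to0$. For large $k$, divide $[t'_k,t'_{k+1}]$ into $\lfloor L_k/\Lambda_k\rfloor$ intervals of equal logarithmic length. This length is $\Lambda_k+O(\Lambda_k^2/L_k)$. Assign to each of these intervals the loop with index $m(k)$. Lemma~\ref{le:glue} gives a bridge adapted to the set of all division points, hence to $T'$, and Theorem~\ref{th:char} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a) and (b)]
Part (a) follows from Lemmas~\ref{le:finite} and~\ref{le:infinite}. By Lemma~\ref{le:infinite}, if $\Sigma$ is nonempty then $\infty\in\Sigma$. Properties (S2) and (S3) now follow from Lemma~\ref{le:finite} and the inclusions $G_{\rho^m}\subseteq G_\rho\subseteq G_1$. For (S1), let $\rho_k\in\Sigma$ converge to $\rho<\infty$. Then $d(u,G_{\rho_k})\to0$ for every $u\in G_\rho$. Lemma~\ref{le:limit}, applied to bridges that are exact for the groups $G_{\rho_k}$, gives a bridge that is exact for $G_\rho$. So $\rho\in\Sigma$.
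\end{proof}

\subsection{Targets with a Prescribed Set of Rates}\label{ss:realize}

In this subsection the game and the set $D$ are those of Example~\ref{ex:game}. For a nonempty set $\Gamma\subseteq(0,\infty)$ define
\[ \ell_\Gamma(t):=\min\Bigl\{1,\ \inf_{u\in\Gamma}|\ln(t/u)|\Bigr\},\qquad f_\Gamma(t):=\frac{t\,(2-\ell_\Gamma(t))}9,\qquad f_\Gamma(0):=0. \]
The function $\ell_\Gamma$ takes values in $[0,1]$ and is $1$-Lipschitz in $\ln t$. Hence all difference quotients of $f_\Gamma$ lie in $[0,\frac13]$. The next two lemmas describe what Player~1 can do and how Player~2 can test him.

\begin{lemma}\label{le:family}
Let $c:(0,\infty)\to[0,\frac13]$ be such that all difference quotients of $t\mapsto tc(t)$ lie in $[0,\frac13]$. Then the sets $W^{\Gamma,c}_0:=\{0\}$ and
\[ W^{\Gamma,c}_t:=\bigl\{\bigl(f_\Gamma(b),\,f_\Gamma(t),\,tc(t),\,b\bigr)\colon0\le b\le t\bigr\} \]
form a bridge, and $e_D(W^{\Gamma,c},u)\le0$ for every $u\in\Gamma$.
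\end{lemma}

\begin{proof}
Given $t<t'$, $b$, and $q$, let $b':=b+(t'-t)q(R)$. When $(t,b)$ is replaced by $(t',b')$, each of the first three coordinates increases by $(t'-t)p(i)$ for some $p(i)\in[0,\frac13]$, $i=1,2,3$. Giving the remaining probability to action~$0$ yields \eqref{eq:stable}.

Let $t\le u\in\Gamma$ and $x\in W^{\Gamma,c}_t$. For each $j$, the point $x+(u-t)U(2,j)$ lies in $uF$, and its second coordinate is $f_\Gamma(t)+u-t\ge f_\Gamma(u)=\frac29u$. It therefore lies in $u\overline D$. Since $w(\lambda)\le\max_j\ip\lambda{U(2,j)}$, we get $\Psi_u(t,x)\le0$.
\end{proof}

\begin{lemma}\label{le:test}
Suppose that some bridge is exact for $\Gamma$, and let $N>1$. There is a continuous path $x:[1,N]\to\dR^4$ such that $x_1$ is nondecreasing, $x_4\equiv1$, $x(t)/t\in\overline A$ for all $t$, and $x_2(u)\ge\frac29u$ for all $u\in\Gamma\cap[1,N]$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:stable} on $[0,1]$ with $q=R$ gives a point of $W_1$ whose last coordinate is~$1$. Continue with $q=L$ along a partition of $[1,N]$, and interpolate linearly. The resulting paths are uniformly Lipschitz, with $x_1$ nondecreasing and $x_4\equiv1$. As the mesh tends to $0$, a subsequence converges uniformly. At each partition point $t$ we have $x(t)\in t\overline A$ and $\Psi_u(t,x(t))\le0$ for all $u\in\Gamma$ with $u\ge t$. So the limit satisfies $x(t)\in t\overline A$ for all $t$, and $x(u)\in u\overline D$ for $u\in\Gamma\cap[1,N]$.
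\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
The empty set is obtained with $A=\{0\}$. Let $\Sigma\neq\emptyset$ satisfy (S1)--(S3). Then $\infty\in\Sigma$.

\step{1}{Definition of $A$.}
Let $C\subseteq[0,\frac13]$ be a Cantor set. Every nonempty compact metrizable space is a continuous image of $C$, so there is a continuous surjection $\chi:C\to\Sigma$. Write $G(c):=G_{\chi(c)}$, regard each $c\in C$ as a constant function, and define
\[ A:=\text{the closure of }\ \bigcup_{c\in C}\ \bigcup_{t>0}\ W^{G(c),c}_t/t. \]
Thus the frequency of action~$3$ announces a rate. Since $C$ is totally disconnected, the announcement cannot change along a continuous path in $A$.

\step{2}{If $a\in A$, then $a_3\in C$. If moreover $a_2\ge\frac29$, then $a_1=f_{G(a_3)}(a_4)$.}
Write
\[ a=\lim_k\Bigl(\frac{f_{G(c_k)}(s_ky_k)}{s_k},\ \frac{2-\ell_{G(c_k)}(s_k)}9,\ c_k,\ y_k\Bigr), \]
with $c_k\in C$, $s_k>0$, and $y_k\in[0,1]$. Clearly $a_3\in C$. If $a_2\ge\frac29$, there are $u_k\in G(c_k)$ with $s_k/u_k\to1$. For a group $G$ and $u\in G$ we have $f_G(ub)=uf_G(b)$, so we may replace $s_k$ by $s_k/u_k$ and assume that $s_k\to1$.

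It remains to note that $(\rho,b)\mapsto f_{G_\rho}(b)$ is continuous on $[1,\infty]\times[0,\infty)$. At $\rho=1$ this holds because $\ell_{G_\rho}\le\frac12\ln\rho$. At $\rho=\infty$ it holds because $\ell_{G_\rho}(b)=\ell_{G_\infty}(b)$ once $\ln\rho\ge1+|\ln b|$. At $b=0$ it holds because $0\le f_{G_\rho}(b)\le b$.

\step{3}{$\Sigma(A,D)\subseteq\Sigma$.}
Let $\rho\in\Sigma(A,D)$ with $1<\rho<\infty$. By Lemma~\ref{le:finite} we can apply Lemma~\ref{le:test} with $\Gamma=G_\rho$ and $N=\rho$. The continuous function $x_3(t)/t$ takes values in $C$, so it is a constant $c$. By Step~2,
\[ x_1(1)=f_{G(c)}(1)=\frac29,\qquad x_1(\rho)=\rho f_{G(c)}(1/\rho)=\frac{2-\ell_{G(c)}(1/\rho)}9. \]
Since $x_1$ is nondecreasing, $\rho\in G(c)$. So either $\chi(c)=1$, or $\rho$ is a positive integer power of $\chi(c)$. In both cases $\rho\in\Sigma$.

If $1\in\Sigma(A,D)$, then $\Sigma(A,D)=[1,\infty]$ by part~(b). Hence $(1,\infty)\subseteq\Sigma$, and $1\in\Sigma$ by (S1).

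\step{4}{$\Sigma\subseteq\Sigma(A,D)$.}
If $\rho=\chi(c)<\infty$, then $W^{G_\rho,c}$ is exact for $G_\rho$, and Lemma~\ref{le:finite} applies.

Now let $\chi(c)=\infty$, and let $T$ have rate $\infty$. By Lemma~\ref{le:family} and Theorem~\ref{th:char}, it suffices to show that $e_A(W^{T,c},t)\to0$. Let $u$ be an audit nearest to $t$ on the logarithmic scale. The logarithmic distance from $t$ to all other audits tends to infinity with $t$. So, for fixed $N>1$ and large $t$, we have $f_T(b)=uf_{G_\infty}(b/u)$ for all $b\in[t/N,t]$. For $b<t/N$ the two sides differ by at most $t/N$. Each point of $W^{T,c}_t/t$ is therefore within $1/N$ of $W^{G_\infty,c}_{t/u}/(t/u)\subseteq A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:order}]
One direction is (S2). If $\rho'$ is not a power of $\rho$, take a compact set $A$ with $\Sigma(A,D)=\{\rho,\rho^2,\dots\}\cup\{\infty\}$. There is $k$ such that $\rho'\notin\Sigma(A+\frac1k\dB,D)$, since otherwise Lemmas~\ref{le:finite} and~\ref{le:limit} would give $\rho'\in\Sigma(A,D)$. Every target between $A$ and $A+\frac1k\dB$ is then feasible at rate $\rho$ and not at rate $\rho'$. By compactness, one such target is a finite union of boxes.
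\end{proof}

\section{The Case that Audits Replace Permanent Supervision}\label{se:thick}

We now consider arbitrary schedules, and ask when Player~1 gains nothing from the stages at which he is not audited.

\begin{definition}
A schedule $T$ is \emph{thick} if for every $\ep\in(0,1)$ there is $t>0$ such that every point of the interval $[t,t/\ep]$ is within a factor $1+\ep$ of some audit.
\end{definition}

A schedule of rate $\rho$ is thick exactly when $\rho=1$. On the other hand, a thick schedule can have a counting function that grows arbitrarily slowly, since the intervals in the definition can be placed as far apart as we like.

\begin{theorem}\label{th:thick}
Let $T$ be a schedule.
\begin{itemize}
\item[(a)] If (C1) and (C2$'$) hold, then $(A,D)$ is $T$-feasible.
\item[(b)] If $A$ is convex or $T$ is thick, these conditions are also necessary.
\item[(c)] If $T$ is not thick, then in Example~\ref{ex:game} there is a compact set $A$ such that $(A,D)$ is $T$-feasible and (C1) fails.
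\end{itemize}
\end{theorem}

Thus $T$ has the same feasible pairs as $\dN$, in all games, if and only if $T$ is thick. The case $T=\dN$, together with the last sentence of Theorem~\ref{th:char}, recovers the characterization of \citet{fournier}.

\begin{proof}
\step{1}{Proof of (a).}
Apply Theorem~\ref{th:char} to the target $\overline A\cap\overline D$ and a constraint set that contains $F$. By (C1) we obtain a bridge $W$ with $\sup_{x\in W_t}d(x/t,\overline A\cap\overline D)\to0$. For the original set $D$, \eqref{eq:mono} gives $\Psi_u(t,x)\le t\,d(x/t,D)$ for $0<t\le u$. Hence $W$ is adapted to every schedule.

\step{2}{Proof of (b).}
Let $(A,D)$ be $T$-feasible. Then (C2$'$) holds. It suffices to find a bridge that is exact for $(0,\infty)$. Indeed, such a bridge satisfies $W_t\subseteq t(\overline A\cap\overline D)$, so Theorem~\ref{th:char}, applied to the target $\overline A\cap\overline D$, gives (C1).

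If $T$ is thick, apply Lemma~\ref{le:limit}, taking as $c_k$ the geometric midpoint of the interval that corresponds to $\ep=1/k$.

If $A$ is convex, let $W$ be adapted to $T$ and fix $q$. For each $u\in T$, stability gives $p_u$ with $uU(p_u,q)\in W_u$. An accumulation point $p$ of $(p_u)$ satisfies $U(p,q)\in B:=\overline A\cap\overline D\cap F$. Since $B$ is convex and $q$ is arbitrary, $(tB)_{t\ge0}$ is a bridge. It is exact for $(0,\infty)$ by \eqref{eq:mono}.

\step{3}{The target for (c).}
Let $\ep\in(0,1)$ witness that $T$ is not thick, and put $\beta:=\ln(1+\ep)$ and $\Lambda:=\ln(1/\ep)$. The closed subset $M:=\{m>0\colon\ell_T(m)\ge\beta\}$ of $(0,\infty)$ meets every interval of logarithmic length $\Lambda$. For $u\in T$, let $m(u)$ be the largest element of $M$ below $u$, and let
\[ \omega(u):=\ln\bigl(u/m(u)\bigr)\in[0,\Lambda]. \]
This function measures the time since the last gap in the schedule. It is Lipschitz in $\ln u$. Indeed, if $u<u'$ and $m(u)=m(u')$, then $\omega(u')-\omega(u)=\ln(u'/u)$. Otherwise a point of $M$ lies between $u$ and $u'$, so $\ln(u'/u)\ge2\beta$ while $|\omega(u')-\omega(u)|\le\Lambda$.

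Extend $\omega$ to a function from $(0,\infty)$ to $[0,\Lambda]$ that is Lipschitz in $\ln t$. For small $\mu>0$, the function $c(t):=\frac16+\mu\omega(t)$ satisfies the assumption of Lemma~\ref{le:family}. Let $A$ be the closure of $\bigcup_{t>0}W^{T,c}_t/t$. The bridge $W^{T,c}$ is adapted to $T$, so $(A,D)$ is $T$-feasible.

\step{4}{Condition (C1) fails.}
For $a\in A$ let $\widehat\omega(a):=(a_3-\frac16)/\mu\in[0,\Lambda]$. Suppose that $a_2\ge\frac29$, and write
\[ a=\lim_k\Bigl(\frac{y_k(2-\ell_T(u_ky_k))}9,\ \frac{2-\ell_T(u_k)}9,\ c(u_k),\ y_k\Bigr), \]
with $u_k>0$ and $y_k\in(0,1]$. Then $\ell_T(u_k)\to0$. The coordinates are uniformly Lipschitz in $\ln u_k$, so we may assume that $u_k\in T$. We draw two conclusions.
\begin{itemize}
\item If $a_4=1$, then $\ell_T(u_ky_k)\to0$, so $a_1=\frac29$.
\item If $a_4=e^{-\widehat\omega(a)}$, then $u_ky_k/m(u_k)\to1$, so $a_1\le a_4(2-\beta)/9$.
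\end{itemize}

Assume that (C1) holds. By part~(a) and Lemma~\ref{le:finite}, some bridge is exact for $(0,\infty)$. Let $x$ be the path given by Lemma~\ref{le:test} with $N=e^\Lambda$. Each point $a(t):=x(t)/t$ lies in $A$ and satisfies $a_2(t)\ge\frac29$ and $a_4(t)=1/t$. The continuous function $\ln t-\widehat\omega(a(t))$ is nonpositive at $1$ and nonnegative at $N$, so it vanishes at some $t$. The two conclusions above give
\[ x_1(t)\le\frac{2-\beta}9<\frac29=x_1(1), \]
which contradicts the monotonicity of $x_1$.
\end{proof}

\section{Open Problems}\label{se:open}

Say that one schedule is at least as strict as another if, in every game, each pair that is feasible for the first is feasible for the second. Theorem~\ref{th:main} determines this order among schedules that have a rate: it is the inclusion order of the groups $G_\rho$. Among all schedules, the thick ones are the strictest (Theorem~\ref{th:thick}), and every schedule is at least as strict as one of rate $\infty$ (Lemma~\ref{le:infinite}). We do not know an explicit description of the order for two arbitrary schedules.

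A second problem concerns the dimension. Our construction uses four-dimensional payoffs. Which sets of rates occur when the payoffs lie in the plane?

\end{document}
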